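# Counting the collective degrees of freedom of noisy active rotators: the roles of noise intensity and coupling-frequency correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many variables are needed to describe exactly the long-time dynamics of infinitely many globally coupled active rotators with Gaussian white noise. Natural frequencies and coupling strengths have an arbitrary joint distribution with bounded couplings. We prove that the global attractor is always finite-dimensional. If the frequencies are bounded as well, the largest possible dimension lies between $R-2$ and $CR\log^2R$, where $R\ge2$ is the bound on the deterministic rates divided by the noise intensity $D$. For Gaussian frequencies, growth of the topological dimension requires correlations: with independent couplings it stays bounded as $D\to0$. In the Kuramoto case, take any non-degenerate coupling distribution that reaches above the critical coupling. A suitable positive correlation, arbitrarily weak in total variation and leaving both marginals unchanged, then raises the dimension to $D^{-1+o(1)}$.

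## 1 Introduction

The rhythms of nervous and cardiac tissue are produced by very many noisy cells, no two of which are alike. They are nevertheless modelled, as a rule, by a handful of macroscopic variables. Globally coupled active rotators [1] are a standard test of this practice. Without noise, or with Cauchy noise, special frequency distributions lead to exact low-dimensional equations [2,3]. For Gaussian noise one relies on approximate closures [4,5]. General parameter distributions are approximated by finite mixtures [6].

Our starting point is the work of Sonnenschein, Peron, Rodrigues, Kurths and Schimansky-Geier [7]. Motivated by [8], they drew the frequency $\omega$ and the coupling $K$ of each rotator from a joint distribution. Their Gaussian approximation leaves two equations for each pair $(\omega,K)$. They noted two obstacles: they knew of no exact closure in the presence of noise, and for a continuous distribution even the approximate system has infinitely many variables. They therefore turned to two subpopulations. This leaves open whether the collective dynamics of a general population is finite-dimensional at all, how large its dimension can be, and whether correlations affect it.

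Rigorous answers are known in special situations. For identical noisy Kuramoto oscillators there are finite-dimensional reductions, and the global attractor is a point or a disc [9,10]. Invariant circles persist under weak on-site forces and weak disorder [11,12]. Center manifolds describe a neighborhood of the incoherent state [13–15]. We know of no global dimension bound for a continuous distribution. The difficulty is that noise smooths only in the phase variable, so that a continuum of modes decays at the same slow rate $D$.

We measure the number of collective degrees of freedom by the dimension of the global attractor, as is customary in fluid dynamics [16,17]. Let $a$ be the excitation threshold, let $\Lambda\ge2D$ be a bound for $a+|K|$, and put $R=\Lambda/D$. We find that the dimension is at most $33R^{3/2}$, whatever the frequencies are (Theorem 1). Our main result concerns populations whose frequencies are also bounded by $\Lambda$. Their largest possible dimension satisfies

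$$R-2\;\le\;\sup\dim\mathcal A\;\le\;C\,R\log^2R \tag{1}$$

(Theorems 2 and 3). Dimensions of order $R$ also occur in mixtures of excitable and self-oscillatory units. For $a=0$ there are stable invariant tori whose dimension is of order $R/\log R$.

Correlations matter when the marginal distributions are prescribed (Theorem 4). For Gaussian frequencies and independent bounded couplings, the topological dimension remains bounded as $D\to0$. Suppose now that $a=0$, and that the coupling is not constant and exceeds Kuramoto's critical value with positive probability. Reassigning the couplings of an arbitrarily small fraction of the units, once and for all, can then make the dimension grow like $1/D$ up to logarithms.

Section 2 introduces the model, and Sec. 3 constructs the attractor. The upper and lower bounds in (1) are proved in Secs. 4 and 5. Section 6 treats correlations, and Sec. 7 lists what remains open. The appendices contain an exact closure and two longer computations.

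## 2 Model

The phases of $N$ active rotators obey

$$\dot\phi_i=\omega_i-a\sin\phi_i+\frac{K_i}{N}\sum_{j=1}^N\sin(\phi_j-\phi_i)+\xi_i(t).$$

The Gaussian white noises satisfy $\langle\xi_i(t)\xi_j(t')\rangle=2D\delta_{ij}\delta(t-t')$ with $D>0$, and $a\ge0$. A unit is excitable if $|\omega_i|<a$ and self-oscillatory if $|\omega_i|>a$. The case $a=0$ is the stochastic Kuramoto model.

The pairs $(\omega_i,K_i)$ are drawn independently from a probability measure $P$. We write $\langle\!\langle\cdot\rangle\!\rangle$ for the average over $P$. Units with the same pair form a *species*. Throughout, $\Lambda$ is a number such that

$$a+|K|\le\Lambda\quad P\text{-almost surely},\qquad R=\Lambda/D\ge2. \tag{2}$$

The second condition can always be met by enlarging $\Lambda$. Couplings may have either sign. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

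We study the limit $N\to\infty$ derived in [7]. The phase density $p(\phi,t|\omega,K)$ of each species solves

$$\partial_tp=D\partial_\phi^2p-\partial_\phi\big[(\omega+\operatorname{Im}(He^{-i\phi}))p\big],\qquad H=a+Kz. \tag{3}$$

The mean field is $z=\langle\!\langle\rho_1\rangle\!\rangle$, where $\rho_n=\int e^{in\phi}p\,d\phi$. Thus $\rho_0=1$, $\rho_{-n}=\bar\rho_n$, $|\rho_n|\le1$ and $|H|\le\Lambda$. The Fourier coefficients obey

$$\dot\rho_n=(in\omega-Dn^2)\rho_n+\frac n2\big(H\rho_{n-1}-\bar H\rho_{n+1}\big). \tag{4}$$

The drift is Lipschitz in $(\phi,z)$, uniformly in $(\omega,K)$. The usual fixed-point argument [18] therefore gives a unique global solution for every measurable family of initial probability measures. The densities are smooth in $\phi$ at later times.

We identify a state with $\rho=(\rho_n(\omega,K))_{n\ge1}$ and use the norms

$$|w|_*^2=\sum_{n\ge1}\frac{|w_n|^2}{n},\qquad \|w\|^2=\langle\!\langle|w|_*^2\rangle\!\rangle .$$

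Inner products and dimensions are taken over the real numbers.

## 3 Mean-field dynamics and the global attractor

We first regard $z$ as a prescribed signal. Each species then forgets its past at rate $D$, however strongly it is driven. The cancellation responsible for this was used by Dietert [15] for the noiseless Kuramoto model.

**Lemma 1.** *Fix $(\omega,K)$. Let $\rho,\tilde\rho$ be solutions of (3) driven by continuous signals $z,\tilde z$ of modulus at most one, and started from probability measures at time $t_0$. Put $w=\rho-\tilde\rho$, $h=z-\tilde z$ and $b=4\Lambda\sqrt R$. For $t\ge s\ge t_0+1/\Lambda$,*

$$\mathcal E(\rho(t)):=\sum_{n\ge1}n|\rho_n(t)|^2\le10R, \tag{5}$$

$$|w(t)|_*\le e^{-D(t-s)}|w(s)|_*+b\int_s^te^{-D(t-u)}|h(u)|\,du. \tag{6}$$

*Proof.* Let $J_n=\operatorname{Re}(H\rho_{n-1}\bar\rho_n)$. The field contributes $\sum n^2(J_n-J_{n+1})=\sum(2n-1)J_n$ to $\dot{\mathcal E}$. Since $|J_n|\le\frac\Lambda2(|\rho_{n-1}|^2+|\rho_n|^2)$,

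$$\dot{\mathcal E}\le-2D\sum n^3|\rho_n|^2+\Lambda\big(\tfrac12+2\mathcal E\big). \tag{7}$$

From $|\rho_n|\le1$ we get $\mathcal E\le x^2+x^{-2}\sum n^3|\rho_n|^2$ for every $x>0$. Hence $\sum n^3|\rho_n|^2\ge\mathcal E^2/4$. It follows that $\dot{\mathcal E}\le-D\mathcal E^2/4$ whenever $\mathcal E\ge10R$. Therefore $\mathcal E\le\max\{10R,\,4/(D(t-t_0))\}$, which proves (5).

The difference satisfies

$$\dot w=\mathcal L_Hw+V(\tilde\rho)h,\qquad (V(\rho)h)_n=\frac{nK}2\big(h\rho_{n-1}-\bar h\rho_{n+1}\big), \tag{8}$$

where $\mathcal L_Hw$ is the right-hand side of (4) with $w_0=0$. In $(\mathcal L_Hw,w)_*$ the terms containing $H$ telescope to zero. Also $\sum n(|\rho_{n-1}|^2+|\rho_{n+1}|^2)=1+2\mathcal E(\rho)$. Thus

$$(\mathcal L_Hw,w)_*=-D\sum n|w_n|^2,\qquad |V(\rho)h|_*^2\le\Lambda^2\big(\tfrac12+\mathcal E(\rho)\big)|h|^2. \tag{9}$$

Together with (5), this gives $\frac d{dt}|w|_*\le-D|w|_*+b|h|$. ∎

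Letting $t_0\to-\infty$, we see that a signal with an infinite past drives exactly one solution $\rho[z]$ with an infinite past. For such solutions (6) holds with $s=-\infty$.

We call a solution of the self-consistent problem *complete* if it exists for all $t\in\mathbb R$. Let $\mathcal A$ be the set of states on complete solutions. The time-$t$ map sends $\mathcal A$ onto itself.

We write $\dim_B$ for the upper box-counting dimension and $\dim_T$ for the topological (covering) dimension. One always has $\dim_T\le\dim_B$, and continuous real observables that distinguish the states in $\mathcal A$ number at least $\dim_T\mathcal A$ [19].

**Theorem 1.** *For every $P$ satisfying (2), the set $\mathcal A$ is compact and attracts all solutions uniformly. Moreover,*

$$\dim_B\mathcal A\le33R^{3/2}.$$

*Proof.* By (4), $|\rho_1(t)-\rho_1(s)|\le\min\{2,(|\omega|+D+\Lambda)|t-s|\}$. All mean fields therefore share one modulus of continuity. Consider solutions on intervals $[-T_j,\infty)$ with $T_j\to\infty$. Along a subsequence, their mean fields converge locally uniformly to some $z$. By Lemma 1 their states converge to $\rho[z]$, which is consequently a complete solution. This proves compactness and uniform attraction.

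For the dimension we use the theorem of Constantin, Foias and Temam [16, Sec. V.3]. It applies to a compact invariant set in a Hilbert space on which the evolution is uniformly differentiable. If the linearized flow expands $j$-dimensional volumes by at most $e^{q_jt}$, and $q_m<0$, then

$$\dim_B\le m\Big(1+\max_{j<m}\frac{(q_j)_+}{|q_m|}\Big).$$

The linearized equation along $\rho$ is $\dot v=\mathcal L_Hv+V(\rho)\langle\!\langle v_1\rangle\!\rangle$. Its second term is an operator of real rank at most two and norm at most $b$. By (9) and Liouville's formula we may take $q_j=2b-jD$. The frequencies drop out of all inner products, so they need not be bounded. The choice $m=\lceil4b/D\rceil$ gives the bound $2m\le33R^{3/2}$.

It remains to check differentiability. For two solutions on $\mathcal A$ we have $|h|\le\|w\|$, so (6) gives

$$\|w(t)\|\le e^{bt}\|w(0)\|. \tag{10}$$

Let $v(0)=w(0)$ and $e=w-v$. Then $e$ solves the linearized equation with the source $-\frac{nK}2(hw_{n-1}-\bar hw_{n+1})$. For each species, the inner product of this source with $e$ is at most $C\Lambda|h|\,|w|_*(\sum n|e_n|^2)^{1/2}$. Absorbing the last factor into the dissipation in (9), we obtain

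$$\frac d{dt}\|e\|^2\le2b\|e\|^2+C\Lambda R\|w\|^4.$$

Hence $\|e(t)\|=O(\|w(0)\|^2)$ for fixed $t$, uniformly on $\mathcal A$. ∎

As a consequence, the hierarchy (4) has an exact finite closure on $\mathcal A$. It is given in Appendix A.

## 4 Fourier hierarchy and a nearly linear bound

The surplus factor $\sqrt R$ in Theorem 1 comes from $b$, the sensitivity of a sharply peaked density to the mean field. We now arrange that $b$ enters only through a logarithm. Over a time of order $1/\Lambda$, the mean field can be specified accurately by $O(\log R)$ numbers with $O(\log R)$ digits each. The population remembers about $R$ such time intervals.

The following covering argument is a quantitative relative of the methods of short trajectories and quasi-stability [20,21]. For a pair of solutions, $\delta X$ denotes the difference between their values of a quantity $X$, and $h=\delta z$.

**Lemma 2.** *Let $d$ be a bounded metric on $\mathcal A$, and let $X_0,\dots,X_{\ell-1}:\mathcal A\to\mathbb C$ be $A$-Lipschitz. Let $\beta,\gamma,\tau>0$ with $\gamma\tau\le1$. Suppose that any two solutions on $\mathcal A$, at distance $d(t)$, satisfy for $0\le t\le\tau$*

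$$d(t)\le e^{-\gamma t}d(0)+\beta\int_0^t|h|,\qquad \Big|h(t)-\sum_{k<\ell}(t/\tau)^k\delta X_k(0)\Big|\le\frac{\gamma}{16\beta}\sup_{[0,\tau]}d .$$

*Then*

$$\dim_B(\mathcal A,d)\le\frac{8\ell}{\gamma\tau}\log\Big(1+\frac{23A\ell\beta}\gamma\Big).$$

*Proof.* Take a subset of diameter at most $r$. Its image under each $X_k$ lies in a square of side $Ar$. We can therefore split the subset into at most $\Pi=(1+23A\ell\beta/\gamma)^{2\ell}$ pieces on which $|\delta X_k|\le\gamma r/(16\beta\ell)$ for all $k$.

For two solutions starting in one piece, let $d_*=\sup_{[0,\tau]}d$. Then $|h|\le\gamma(r+d_*)/(16\beta)$. This gives $d_*\le r+(r+d_*)/16$, so $d_*\le2r$. Consequently

$$d(\tau)\le\Big(1-\frac{\gamma\tau}2\Big)r+\frac{3\gamma\tau}{16}r\le\Big(1-\frac{\gamma\tau}4\Big)r.$$

By invariance and iteration, $\mathcal A$ is covered by at most $\Pi^j$ sets of diameter at most $e^{-j\gamma\tau/4}\operatorname{diam}\mathcal A$. ∎

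**Theorem 2.** *Assume (2) and $P(|\omega|>\Lambda)\le R^{-4}$. Then*

$$\dim_B\mathcal A\le C\,R\log^2R .$$

*Proof.* By Theorem 1 we may assume $R\ge192^2$. Choose the time unit so that $\Lambda=1$. Then $D=1/R$ and $b=4\sqrt R$. Write $z=z_{\rm in}+z_{\rm out}$ for the contributions of $|\omega|\le1$ and $|\omega|>1$. By the hypothesis and the Cauchy–Schwarz inequality,

$$|z_{\rm out}|\le R^{-4},\qquad|\delta z_{\rm out}|\le R^{-2}\|w\|.$$

Consider the moments

$$\langle\!\langle\mathbf 1_{|\omega|\le1}\,\omega^jK^{j'}\rho_n\rangle\!\rangle,\qquad j,j'\ge0,\quad n\in\mathbb Z.$$

They include $z_{\rm in}$ and $\bar z_{\rm in}$. Each has modulus at most one and Lipschitz constant at most $|n|$. The *weight* of a product of moments is the sum of its indices $|n|$. The *size* of a polynomial in the moments is the sum of the moduli of its coefficients. A polynomial of size $S$ whose terms have weight at most $W$ is bounded by $S$ and is $WS$-Lipschitz.

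Differentiate such a polynomial by means of (4), assuming $W\le R$. The frequency, the noise, the threshold $a$ and the field $Kz_{\rm in}$ each contribute size at most $WS$. For the noise this uses $Dn^2\le|n|$. These four contributions form a polynomial of size at most $4WS$ and weight at most $W+2$. What remains is $z_{\rm out}$ and $\bar z_{\rm out}$ multiplied by polynomials of total size at most $WS$ and weight at most $W+1$.

Let $\ell=\lceil2\log_2R\rceil$, so that $2\ell+1\le R$. Starting from $Z_0=z_{\rm in}$, we obtain

$$\dot Z_k=Z_{k+1}+Y_k\qquad(k<\ell).$$

Here $Z_k$ has weight at most $2k+1$ and size at most $8^kk!$, and $Y_k$ collects the terms with $z_{\rm out}$ or $\bar z_{\rm out}$. Since $2k+1\le3^k$,

$$|\delta Z_k|\le24^kk!\,\|w\|,\qquad|\delta Y_k|\le(2k+3)\,24^kk!\,R^{-2}\|w\|. \tag{11}$$

Repeated integration gives

$$\delta Z_0(t)-\sum_{k<\ell}\frac{t^k}{k!}\delta Z_k(0)=\int_0^t\frac{(t-s)^{\ell-1}}{(\ell-1)!}\delta Z_\ell\,ds+\sum_{k<\ell}\int_0^t\frac{(t-s)^k}{k!}\delta Y_k\,ds .$$

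Set $\tau=1/48$ and $X_k=\tau^kZ_k/k!$. By (11) these functions are $1$-Lipschitz. For $t\le\tau$, the two terms on the right are at most $2^{-\ell}\sup\|w\|$ and $6\tau R^{-2}\sup\|w\|$. Adding $\delta z_{\rm out}$, we find

$$\Big|h(t)-\sum_{k<\ell}(t/\tau)^k\delta X_k(0)\Big|\le3R^{-2}\sup_{[0,\tau]}\|w\|\le\frac D{16b}\sup_{[0,\tau]}\|w\|.$$

In view of (6), Lemma 2 applies with $\gamma=D$, $\beta=b$ and $A=1$. It yields

$$\dim_B\mathcal A\le384\,R\ell\,\log\big(1+92\,\ell R^{3/2}\big)\le CR\log^2R. \qquad ∎$$

For a fixed population whose frequency has finite moments of all orders, we may take $\Lambda=D^{-\epsilon}$ with any $\epsilon>0$. Hence $\dim_B\mathcal A\le D^{-1-o(1)}$ as $D\to0$.

## 5 Populations with many collective modes

Following Babin and Vishik [17], we obtain lower bounds from unstable manifolds. For $a=0$, the stability of the incoherent state is governed by the function [22]

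$$G(s)=\Big\langle\!\!\Big\langle\frac{K/2}{s-i\omega}\Big\rangle\!\!\Big\rangle,\qquad\operatorname{Re}s>0.$$

We include a proof of the next lemma because we shall need it for unbounded, continuously distributed frequencies.

**Lemma 3.** *Let $a=0$. If $1-G$ has at least $M$ zeros in $\operatorname{Re}s>D$, counted with multiplicity, then $\dim_T\mathcal A\ge2M$.*

*Proof.* Choose $\eta>0$ so that $M$ such zeros lie to the right of the line $\operatorname{Re}s=D+\eta$ and no zero lies on it. Let $\mathcal Y$ be the space of continuous signals on $(-\infty,0]$ with norm $\sup e^{-\eta t}|z(t)|$. On its unit ball, (4) gives

$$\rho_1[z](t)=\frac K2\int_0^\infty e^{(i\omega-D)u}\big(z-\bar z\rho_2[z]\big)(t-u)\,du. \tag{12}$$

We have $\rho[0]=0$. By (6), the nonlinear term has Lipschitz constant $O(r)$ on the ball of radius $r$, uniformly in $(\omega,K)$. Self-consistency thus reads

$$z-\Gamma*z=\mathcal N(z),\qquad\Gamma(u)=\mathbf 1_{u>0}\langle\!\langle\tfrac K2e^{(i\omega-D)u}\rangle\!\rangle,$$

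where $\mathcal N(0)=0$ and $\mathcal N$ has Lipschitz constant $O(r)$.

The Laplace transform of $\Gamma$ is $G(s+D)$. By Wiener's lemma, $1-\Gamma*$ is invertible on the weighted space over the whole real line. Extend signals constantly to $t>0$, invert, and restrict to $t\le0$. Since $\Gamma$ is causal, this defines a bounded right inverse $\mathcal R$ on $\mathcal Y$.

The kernel of $1-\Gamma*$ contains a space $\mathcal V$ of real dimension $2M$, spanned by functions $t^ke^{(s_j-D)t}$ belonging to the zeros $s_j$. For small $\zeta\in\mathcal V$, the equation $z=\zeta+\mathcal R\mathcal N(z)$ is solved by contraction. The map $\zeta\mapsto z-\zeta$ has a small Lipschitz constant. Each solution continues to positive times, so $\rho[z](0)\in\mathcal A$.

By (12), $\zeta\mapsto\rho_1[z](0)\in L^2(P)$ is a small Lipschitz perturbation of the linear map

$$\zeta\mapsto\frac K2\int_0^\infty e^{(i\omega-D)u}\zeta(-u)\,du.$$

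This linear map is injective on $\mathcal V$. Indeed, $\zeta=\Gamma*\zeta$ holds on all of $\mathbb R$. If the image of $\zeta$ vanishes, this identity becomes $\zeta(t)=\int_0^t\Gamma(t-u)\zeta(u)\,du$ for $t>0$. Gronwall's inequality and analyticity then give $\zeta=0$. A small ball of $\mathcal V$ therefore embeds in $\mathcal A$. ∎

The zeros can be prescribed freely, by the classical Hermite–Biehler construction [23]. Given $M$ points $s_k=\sigma_k+i\nu_k$ with $\sigma_k>0$, put

$$B(s)=\prod_k\frac{s-s_k}{s+\bar s_k},\qquad\vartheta(\omega)=\sum_k\operatorname{arccot}\frac{\omega-\nu_k}{\sigma_k}.$$

Then $B(i\omega)=e^{2i\vartheta(\omega)}$, and $\vartheta$ decreases strictly from $M\pi$ to $0$. It equals an odd multiple of $\pi/2$ at exactly $M$ points $\omega_j$. These give all the roots of $1+B$. Expansion in partial fractions yields

$$\frac{1-B}{1+B}=\sum_j\frac{\kappa_j}{s-i\omega_j},\qquad\kappa_j=\frac1{|\vartheta'(\omega_j)|},\qquad\sum_j\kappa_j=\sum_k\sigma_k. \tag{13}$$

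The last identity follows from $s\to\infty$. Species with frequencies $\omega_j$, a common coupling $K$ and masses $2\kappa_j/K$ therefore give $1-G=2B/(1+B)$.

**Theorem 3.** *Among the populations with finitely many species, positive couplings and $|\omega|\le\Lambda$ that satisfy (2), the following exist.*

*(i) For $a=0$ and every $R\ge2$, one with $\dim_T\mathcal A\ge R-2$.*

*(ii) For $0<a\le\Lambda/12$ and $D\le ca$, a mixture of excitable and self-oscillatory units with $\dim_T\mathcal A\ge cR$.*

*(iii) For $a=0$ and large $R$, one with an asymptotically stable invariant torus of dimension at least $cR/\log R$.*

*Proof.* (i) We may assume $R>2$. Let $K=\Lambda$, let $M$ be the largest integer below $R/2$, and take all $s_k$ equal to $\sigma=K/(2M)>D$. The masses add up to one. The frequencies are $\omega_j=\sigma\cot\big((j-\frac12)\pi/M\big)$, so $|\omega_j|\le K/\pi$. Lemma 3 gives $\dim_T\mathcal A\ge2M\ge R-2$.

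(ii) We use one excitable species to cancel the threshold term for all the others. Put $K=\Lambda/3$. Let $p_*\propto e^{-(a/D)\cos\phi}$ and $r=-\int\cos\phi\;p_*\,d\phi$. For small $D/a$, Laplace's method gives $r\ge1/2$ and $\operatorname{Var}_{p_*}(\cos\phi)\le C(D/a)^2$. Give the excitable species frequency $0$, coupling $2K$ and mass $m=a/(Kr)\le1/2$.

The other species have coupling $K$. They are obtained from (13) with

$$s_k=\sigma(1+4ik),\qquad|k|\le\frac{M-1}2,\qquad\sigma=\frac{K(1-m)}{2M},$$

where $M$ is the largest odd integer for which $\sigma\ge2D$. Thus $M\ge cR$, and their total mass is $1-m$. Their frequency distribution is symmetric. By the formula for $\vartheta$, the largest frequency lies between $2(M-1)\sigma>a$ and $3M\sigma\le\Lambda$.

There is a steady state with $z=-a/K$. In it the excitable species feels $H=-a$ and has density $p_*$. The others feel $H=0$ and are uniformly distributed.

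Consider perturbations that are symmetric under $(\phi,\omega)\to(-\phi,-\omega)$. They change only $\operatorname{Re}z$. To a change $e^{\lambda t}$ with $\operatorname{Re}\lambda>0$, the uniform species respond with $G(\lambda+D)e^{\lambda t}$, where $G$ is the function in (13). The response of the excitable species is $G_0(\lambda)e^{\lambda t}$, where

$$G_0(\lambda)=\frac{2Km}D\Big(\cos\phi,\;\mathcal K(\lambda+\mathcal K)^{-1}\cos\phi\Big)_{L^2(p_*)},\qquad\mathcal Kf=-\frac D{p_*}(p_*f')'.$$

This follows by writing the perturbed density as $p_*(1+fe^{\lambda t})$, which gives $(\lambda+\mathcal K)f=(2K/D)\mathcal K\cos\phi$. The operator $\mathcal K$ is self-adjoint, non-negative and zero on constants. Hence

$$|G_0|\le\frac{2Km}{D}\operatorname{Var}_{p_*}(\cos\phi)\le C\frac Da.$$

The disjoint discs $|s-s_k|\le\sigma/4$ lie in $\operatorname{Re}s>D$. On the boundary of the $k$th disc, the $k$th factor of $B$ has modulus at least $1/9$. For $l\ne k$, the $l$th factor has squared modulus at least $1-5/(4|k-l|-\frac14)^2$. Therefore $|1-G|\ge|B|\ge c$ there.

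For small $D/a$, Rouché's theorem gives a zero of $1-G(s)-G_0(s-D)$ in each disc. The steady state thus has at least $M$ unstable eigenvalues. With finitely many species, (3) is a semilinear parabolic system, so there is a local unstable manifold of dimension at least $M$ [17,24]. Its points are positive densities with an infinite past, and hence belong to $\mathcal A$.

Part (iii) is proved in Appendix B. ∎

Theorems 2 and 3(i) prove (1) for both notions of dimension.

## 6 Gaussian frequencies with and without correlations

The populations of Sec. 5 were tailored to the noise level. We now fix the population and let $D\to0$. The frequencies have a Gaussian density $g$, and the couplings have a law $Q$ of bounded support. Only the way in which the two are paired is left free. Let $K_c=2/(\pi\max g)$ be Kuramoto's critical coupling. In this section constants may depend on all the data except $D$.

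**Theorem 4.** *Let $P$ have the marginals $g$ and $Q$.*

*(i) For every $a$ and every such $P$, $\dim_B\mathcal A\le CD^{-1}\log^{5/2}(1/D)$ for small $D$.*

*(ii) If $\omega$ and $K$ are independent, then $\sup_{D>0}\dim_T\mathcal A<\infty$ for every $a$.*

*(iii) Let $a=0$. Suppose that $Q$ is not a point mass and that $Q(K>K_c)>0$. Then there are such laws $P$, with $\operatorname{Cov}(\omega,K)>0$ and arbitrarily close to $g\otimes Q$ in total variation, for which*

$$\dim_T\mathcal A\ge\frac1{D\log^2(1/D)}\qquad\text{for all small }D.$$

Part (i) is Theorem 2 with $\Lambda=C\sqrt{\log(1/D)}$. Part (ii) is proved in Appendix C. For part (iii) we must create infinitely many zeros of $1-G$ by a small change within a narrow band of frequencies. Write

$$\mathcal Cf(s)=\int\frac{f(\omega)}{s-i\omega}\,d\omega,\qquad\operatorname{Re}s>0.$$

**Lemma 4.** *Let $q$ be a real Schwartz function with $\pi q(0)=1$ and $\mathrm{p.v.}\int q(\omega)\,d\omega/\omega=0$. Let $I$ be a bounded open interval centered at $0$. If $\sigma_j>0$ and $\Sigma=\sum_j\sigma_j$ is small enough, there is a real function $f$ supported in $I$ such that*

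$$\int f=0,\qquad\|f\|_\infty\le C\Sigma,\qquad\mathcal C(q+f)(\sigma_j)=1\ \text{ for all }j.$$

*The constant $C$ depends only on $q$ and $I$.*

*Proof.* Let $\mathcal X$ be the Banach space of holomorphic functions on $\operatorname{Re}s>0$ with norm

$$\|E\|_{\mathcal X}=\sup_s|E(s)|\,\frac{1+|s|}{|s|}.$$

The function $\mathcal Cq$ is the Laplace transform of a rapidly decreasing function. It is therefore bounded and Lipschitz. By the hypotheses its boundary value at $0$ is $1$. Thus $\Delta=1-\mathcal Cq$ belongs to $\mathcal X$.

Let $B(s)=\prod_j(s-\sigma_j)/(s+\sigma_j)$. All factors have modulus at most one, so

$$|1-B(s)|\le\sum_j\frac{2\sigma_j}{|s+\sigma_j|}\le\frac{2\Sigma}{|s|}.$$

For $E\in\mathcal X$ put $F=(1-B)E$. Then $|F(s)|\le2\Sigma\|E\|_{\mathcal X}/(1+|s|)$. Hence $F$ lies in the Hardy space $H^2$, and $F=\mathcal Cu$ with $u(\omega)=\pi^{-1}\operatorname{Re}F(i\omega)$.

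We now localize $u$. Fix smooth real functions $\chi,\psi_0,\psi_1$ supported in $I$, with $\chi=1$ and $\psi_0=\psi_1=0$ near $0$. Take $\psi_0$ even with $\int\psi_0=1$, and $\psi_1$ odd with $\int\psi_1/\omega=1$. Define the real-linear maps

$$f_E=\chi u-\psi_0\int\chi u+\psi_1\int\frac{(1-\chi)u}\omega,\qquad TE=F-\mathcal Cf_E.$$

Then $f_E$ is supported in $I$, $\int f_E=0$, and $\|f_E\|_\infty\le C\Sigma\|E\|_{\mathcal X}$.

To bound $TE$, note that

$$\big|\mathcal C(\chi u)(s)-\chi(\operatorname{Im}s)F(s)\big|\le C\int\frac{|u(\omega)|\,d\omega}{1+|\omega-\operatorname{Im}s|}\le C\|u\|_{L^2}.$$

Hence $|TE|\le C\Sigma\|E\|_{\mathcal X}$ on the whole half-plane. Furthermore $TE=\mathcal C(u-f_E)$, where $u-f_E$ vanishes on a fixed neighborhood of $0$ and $\int(u-f_E)/\omega=0$. So $TE$ is holomorphic on a fixed disc about $0$, vanishes at $0$, and has derivative at most $C\Sigma\|E\|_{\mathcal X}$ there. Consequently $\|T\|\le C\Sigma$ on $\mathcal X$.

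For small $\Sigma$, set $E=(1-T)^{-1}\Delta$ and $f=f_E$. Then

$$1-\mathcal C(q+f)=E-TE-\mathcal Cf_E=E-F=BE,$$

which vanishes at every $\sigma_j$. ∎

*Proof of Theorem 4(iii).* Let $K_-<K_+$ be the extreme points of the support of $Q$, and let $\bar K$ be its mean. Choose $k_0\in(K_-,K_+)$ with $k_0>K_c$, and then $\omega_0$ with $\pi g(\omega_0)k_0=2$. We measure frequencies from $\omega_0$, which only translates the zeros of $1-G$ vertically.

Choose a compact interval $J\subset(K_-,K_+)$ with $\bar K$ and $k_0$ in its interior. The events that $K$ lies below $J$ and that it lies above $J$ both have $Q$-probability at least some $\alpha>0$. Let $Q_-$ and $Q_+$ be the corresponding conditional laws. Let $I$ be an interval centered at $0$ whose mass $\epsilon=\int_Ig$ is less than $\alpha$ and as small as we please.

Call a measurable function $k:\mathbb R\to J$ *admissible* if

$$k=\bar K\ \text{ outside }I,\qquad\int(k-\bar K)g=0,\qquad\int\omega(k-\bar K)g>0.$$

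Every admissible $k$ is the conditional mean of $K$ under a suitable joint law. For $\omega\in I$, let the conditional law $Q_\omega$ be the mixture of $Q_\pm$ with mean $k(\omega)$. For $\omega\notin I$, let it be

$$\frac1{1-\epsilon}\Big(Q-\int_IQ_{\omega'}\,g(\omega')\,d\omega'\Big).$$

This is a probability measure because $Q_\pm\le Q/\alpha$, and its mean is $\bar K$. The resulting $P$ has the marginals $g$ and $Q$, and positive covariance. Its total variation distance from $g\otimes Q$ is at most $2\epsilon$. For this law, $G=\mathcal C(gk/2)$.

Next we choose a smooth admissible $k$ with values in the interior of $J$ and $k(0)=k_0$. Start from a small smooth perturbation of $\bar K$ that is admissible and supported away from $0$. Add a very narrow bump at $0$, and compensate its mass by a small bump elsewhere in $I$. Then $q=gk/2$ satisfies $\pi q(0)=1$.

The integral of $1/\omega$ diverges at $0$. A smooth odd function of arbitrarily small amplitude and support can therefore have any prescribed integral against $1/\omega$. Adding such a function to $q$ achieves $\mathrm{p.v.}\int q/\omega=0$ and preserves the other properties.

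Finally apply Lemma 4 with $\sigma_j=1/(j\log^2j)$ for $j\ge j_0$. For large $j_0$ the function $k+2f/g$ is still admissible. Its law $P$ does not depend on $D$, and $G(\sigma_j)=1$ for all $j\ge j_0$. The number of these points with $\sigma_j>D$ is $(1+o(1))/(D\log^2(1/D))$. Lemma 3 completes the proof. ∎

## 7 Conclusion

With bounded couplings, any amount of Gaussian noise makes the long-time dynamics of active rotators finite-dimensional, for every frequency distribution. When the frequencies are bounded too, the largest number of collective degrees of freedom is $\Lambda/D$ up to a squared logarithm. For Gaussian frequencies, the two marginals do not even determine whether this number stays bounded at weak noise. It depends on how couplings are assigned to frequencies.

Our lower bounds concern specially constructed populations. They do not conflict with the accuracy of the four-variable approximation found in [7] for two species. In Theorem 4(iii) the effect comes from the fine structure of the dependence, and the same construction works with a negative covariance.

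Two quantitative questions remain open. We do not know whether the logarithms in (1) are needed. For completely unrestricted frequencies, we have only shown that the largest dimension grows with an exponent between $1$ and $3/2$.

## Appendix A. An exact closure

The closing variables can be taken to be damped linear filters of the mean field. This form is borrowed from nonlinear observer theory [25], and the argument with simple zeros of derivatives is related to [26].

**Corollary.** *Assume (2), and let $m>2\dim_B\mathcal A$ be an integer. For almost every $(\mu_1,\dots,\mu_m)\in\mathbb C^m$ with $\operatorname{Re}\mu_j>b$, the state of a complete solution is a continuous function of the variables*

$$y_j(t)=\int_0^\infty e^{-\mu_js}z(t-s)\,ds.$$

*In particular, there is one continuous function $Z$ such that every complete solution satisfies*

$$z=Z(y),\qquad\dot y_j=-\mu_jy_j+Z(y),\qquad j=1,\dots,m.$$

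*Proof.* Let $\mathcal Z$ be the set of pasts $s\mapsto z(-s)$ of complete solutions, with the norm $\sup_{s\ge0}e^{-bs}|z(-s)|$. It is compact by the proof of Theorem 1. By (10), states within $e^{-2bT}$ of each other at time $-T$ have pasts within $2e^{-bT}$ of each other at time $0$. Hence $\dim_B\mathcal Z\le2\dim_B\mathcal A$, and the difference set $\mathcal Z-\mathcal Z$ has dimension less than $2m$.

A tuple $(\mu_j)$ fails to separate $\mathcal Z$ only if all its entries are zeros of the Laplace transform $\hat h$ of some nonzero $h\in\mathcal Z-\mathcal Z$. Every zero of $\hat h$ is a simple zero of $\hat h$ or of one of its derivatives. By the implicit function theorem and separability, the pairs $(h,\mu)$ with $h\ne0$ and $\hat h(\mu)=0$ lie on countably many graphs of Lipschitz functions $\mu(h)$.

The failing tuples therefore lie in countably many Lipschitz images of subsets of $\mathcal Z-\mathcal Z$, and form a null set. For any other tuple, $y$ maps $\mathcal Z$ homeomorphically onto its image. By (6), the state depends continuously on the past. ∎

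The function $Z$ is not explicit, and we claim no regularity for it beyond continuity.

## Appendix B. Stable tori

We prove Theorem 3(iii). Take $D=1$. Let $\eta$ be a small absolute constant, put $L=\eta^{-1}\log(2M)$, and choose rationally independent $\nu_k\in[Lk,Lk+1]$ for $1\le k\le M$. We use (13) with

$$s_k=1+\epsilon\mu_k+i\nu_k,\qquad K=2\sum_k\operatorname{Re}s_k.$$

The real numbers $\mu_k$ are chosen below. All $O(\eta)$ terms are uniform in $M$, and $\epsilon>0$ is taken small at the end.

Let $\epsilon=0$ and $|\omega-\nu_j|\le1$. The terms of $\vartheta(\omega)$ with $k\ne j$ add up to $O(\eta)$ modulo $\pi$, and their derivatives add up to $O(\eta)$. After relabeling, $\omega_j=\nu_j+O(\eta)$ and $\kappa_j=1+O(\eta)$. All rates are thus at most $CM\log(2M)$, which allows $M\ge cR/\log R$.

Put $r_{kj}=1/(s_k-i\omega_j)$. Since $G(s_k)=1$, we have

$$\sum_j\kappa_jr_{kj}r_{lj}=\beta_k\delta_{kl},\qquad\beta_k=1+O(\eta).$$

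Write the first Fourier coefficient of species $j$ as $\sum_kr_{kj}A_k$. Then $H=2\sum_kA_k$, and (4) becomes

$$\dot A_k=(\epsilon\mu_k+i\nu_k)A_k-\frac1{\beta_k}\sum_l\bar A_l\sum_j\kappa_jr_{kj}\,\rho_{2,j}.$$

In the linearization, all higher harmonics decay at rate at least $4$. There is therefore a locally attracting center manifold of any finite smoothness, parametrized by $A$ and $\epsilon$ [24]. On it, the equation for $n=2$ gives

$$\rho_{2,j}=\sum_{k,l}\frac{2r_{lj}A_kA_l}{4+i(\nu_k+\nu_l-2\omega_j)}+O(|A|^3+\epsilon|A|^2).$$

By rational independence, a cubic change of variables removes all cubic terms in $\dot A_k$ except $A_k|A_l|^2$. We obtain

$$\dot A_k=A_k\Big(\epsilon\mu_k+i\nu_k-\sum_lc_{kl}|A_l|^2\Big)+O(|A|^4+\epsilon|A|^3),$$

$$c_{kl}=\frac{2-\delta_{kl}}{\beta_k}\sum_j\frac{\kappa_jr_{kj}(r_{kj}+r_{lj})}{4+i(\nu_k+\nu_l-2\omega_j)}\quad\text{at }\epsilon=0.$$

Set $e_0=1$ and $e_n=1/(L|n|)$ for $n\ne0$, so that $\sum_{0<|n|\le2M}e_n=O(\eta)$. For fixed $k$, the summand with indices $(j,l)$ has modulus at most $Ce_{k-j}e_{k+l-2j}$. The map $(j,l)\mapsto(k-j,k+l-2j)$ is injective and sends $(k,k)$ to $(0,0)$. The summand with $j=l=k$ equals $\frac12+O(\eta)$. Hence

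$$\big|c_{kk}-\tfrac12\big|+\sum_{l\ne k}|c_{kl}|=O(\eta).$$

By Gershgorin's theorem, all eigenvalues of the matrix $(\operatorname{Re}c_{kl})$ have positive real part when $\eta$ is small.

Choose $\mu_k=\sum_l\operatorname{Re}c_{kl}$ and write $A_k=\sqrt{\epsilon I_k}\,e^{i\theta_k}$. Near $I=(1,\dots,1)$,

$$\dot I_k=2\epsilon I_k\sum_l\operatorname{Re}c_{kl}\,(1-I_l)+O(\epsilon^{3/2}),\qquad\dot\theta_k=\nu_k-\epsilon\sum_l\operatorname{Im}c_{kl}\,I_l+O(\epsilon^{3/2}).$$

The remainders are of this order in $C^1$. The leading amplitude equation does not involve $\theta$, and has a linearly stable equilibrium with rates of order $\epsilon$. For such systems, the integral manifold theorem of Bogoliubov, Mitropolsky and Hale [27, Ch. VII] gives an asymptotically stable invariant torus $I=I(\theta)$ for small $\epsilon$. It has dimension $M$. It is stable in the full system because the center manifold is attracting. ∎

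## Appendix C. Independent couplings

We prove Theorem 4(ii). Fix $\Lambda>0$ with $a+|K|\le\Lambda$. For $D>\Lambda/2$, Theorem 1 applies with $2D$ in place of $\Lambda$. We may therefore assume $D\le\Lambda/2$. The idea is to continue the states to complex frequencies, as in [2,14,15]. This provides a damping rate that does not depend on $D$.

Fix a complete solution, with mean field $z$, and a value of $K$. Truncate (4) at $n=\ell$ by setting $\rho_{\ell+1}=0$, and allow $\operatorname{Im}\omega>-D$. The cancellation in (9) survives. The truncated system thus contracts at rate $D+\operatorname{Im}\omega$. Its unique bounded solution $\rho^\ell$ is holomorphic in $\omega$, with

$$|\rho^\ell|_*\le\frac\Lambda{2(D+\operatorname{Im}\omega)}.$$

For real $\omega$, the truncation error is driven by a source of norm at most $\frac\Lambda2\sqrt\ell\,|\rho_{\ell+1}|$. By (5) this is bounded, and it tends to zero at each time. Duhamel's formula and dominated convergence give $\rho^\ell\to\rho$. By Vitali's theorem, the convergence extends to $\operatorname{Im}\omega>-D$. Each $\rho_n$ therefore has a holomorphic extension that is bounded on $\operatorname{Im}\omega\ge0$.

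On the line $\operatorname{Im}\omega=\gamma:=2\Lambda$, inequality (7) acquires the term $-2\gamma\sum n^2|\rho_n|^2$. Hence $\dot{\mathcal E}\le\Lambda/2-2\Lambda\mathcal E$, and $\mathcal E(\rho^\ell)\le1/4$. In particular, $\rho^\ell$ converges in $|\cdot|_*$ on this line. Define

$$d(\rho,\tilde\rho)^2=\iint|w(\omega+i\gamma,K)|_*^2\,g(\omega)\,d\omega\,dQ(K).$$

By the identity theorem, $d$ is a bounded metric on $\mathcal A$. Poisson's formula and dominated convergence show that $\|w\|\to0$ implies $d\to0$. Since $\mathcal A$ is compact, $d$ induces the original topology.

Apply (8) and (9) to the truncated systems, with the extra damping $\gamma$, and pass to the limit. This gives

$$d(t)\le e^{-\gamma t}d(0)+\Lambda\int_0^t|h|.$$

Because $\omega$ and $K$ are independent, we may shift the contour in the mean field:

$$h=\iint w_1(\omega+i\gamma,K)\,g(\omega+i\gamma)\,d\omega\,dQ(K).$$

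For a Gaussian density, $|g(\omega+i\gamma)|$ is a constant multiple of $g(\omega)$. On the shifted line, (8) gives

$$|\dot w_1|\le(|\omega|+\gamma+D)|w_1|+\Lambda|w_2|+\Lambda|h|.$$

Hence $|h|\le Cd$ and $|\dot h|\le Cd$, with $C$ independent of $D$. Lemma 2 now applies with the single function $X_0=z$, with $\beta=\Lambda$, and with a small $\tau$ independent of $D$. It bounds $\dim_B(\mathcal A,d)$, and therefore $\dim_T\mathcal A$, uniformly in $D$. ∎
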